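\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The number of focal sets needed in robust optimization\\ with belief functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with minimizing the generalized Hurwicz criterion when the uncertainty over $K$ cost scenarios is described by a belief function. The known exact formulations grow with the number of focal sets, which can be exponential in $K$. It is determined how far this number can be reduced if the criterion with pessimism-optimism degree $\alpha$ must be preserved within a factor $1\pm\varepsilon$ for all nonnegative costs. In the worst case the answer is
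$$\Theta\left(\frac{K}{\alpha\varepsilon^2}\min\left\{\ln\frac{2}{\alpha},\ \ln\Big(2+\frac{K}{\ln(2/\alpha)}\Big)\right\}\right),$$
provided that $\alpha\geq 2^{-K/200}$ and $K^{-1/3}\leq\varepsilon\leq\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. The lower bound is given by an example, and it holds even if the new belief function may use arbitrary fuzzy focal sets. The upper bound is an existence result, in which the given focal sets are only reweighted.
\end{abstract}
\noindent \textbf{Keywords}: robust optimization, Hurwicz criterion, belief function, focal sets, sparsification, lower bounds

\section{Introduction}

Suppose that a solution $\pmb{x}$ is to be chosen from a set $\mathbb{X}$, and that its cost $f(\pmb{x},\pmb{c})\geq 0$ depends on which of the scenarios $\pmb{c}_1,\dots,\pmb{c}_K$ occurs. The evidence about the scenarios is a \emph{mass function} $m$, that is, a probability distribution on the nonempty subsets of $[K]=\{1,\dots,K\}$. The subsets of positive mass are the \emph{focal sets}. They form a family $\mathcal{F}$ of size $\ell=|\mathcal{F}|$. For a vector of costs $\pmb{y}\in\mathbb{R}^K_+$ and a \emph{pessimism-optimism degree} $\alpha\in[0,1]$, the \emph{generalized Hurwicz criterion} (see, e.g.,~\cite{Den19}) equals
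\begin{equation}
\label{hur}
{\rm H}^m_\alpha(\pmb{y})=\sum_{F\in\mathcal{F}}m(F)\Big(\alpha\max_{k\in F}y_k+(1-\alpha)\min_{k\in F}y_k\Big).
\end{equation}
Goerigk, Guillaume, Kasperski and Zieli\'nski~\cite{GGKZ23} studied the resulting problem of \emph{robust optimization with belief functions}:
\begin{equation}
\label{robf}
(\text{ROBF})\qquad \min_{\pmb{x}\in\mathbb{X}}\ {\rm H}^m_\alpha\big(f(\pmb{x},\pmb{c}_1),\dots,f(\pmb{x},\pmb{c}_K)\big).
\end{equation}

The cost of their exact methods is governed by $\ell$. If the focal sets have at most $z$ elements, then their mixed integer program has up to $z\ell$ binary variables, and their decomposition for convex problems solves up to $z^\ell$ subproblems. They point out that $\ell$ can be of order $2^K$ and suggest assuming that it is polynomial in $K$. We ask when this assumption is without loss of generality, and how small $\ell$ can be made.

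Call a mass function $m'$ an \emph{$\varepsilon$-approximation of $m$ at $\alpha$} if
\begin{equation}
\label{appr}
|{\rm H}^{m'}_\alpha(\pmb{y})-{\rm H}^m_\alpha(\pmb{y})|\leq\varepsilon\,{\rm H}^m_\alpha(\pmb{y})\qquad\text{for all }\pmb{y}\in\mathbb{R}^K_+.
\end{equation}
For small $\varepsilon$, and up to a constant factor in $\varepsilon$, this holds exactly when $m'$ can replace $m$ in every instance of~(\ref{robf}) at a relative loss of $\varepsilon$ (see Proposition~\ref{pdec}). Let $\ell^*(K,\alpha,\varepsilon)$ be the least integer such that every mass function on $[K]$ has an $\varepsilon$-approximation at $\alpha$ with at most that many focal sets. For $\alpha>0$ put
\begin{equation}
\label{lam}
L=\ln\frac{2}{\alpha},\qquad \Lambda=\min\Big\{L,\ \ln\Big(2+\frac{K}{L}\Big)\Big\}.
\end{equation}
We prove that there is an absolute constant $\varepsilon_0>0$ such that
\begin{equation}
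\label{main}
\ell^*(K,\alpha,\varepsilon)=\Theta\Big(\frac{K\Lambda}{\alpha\varepsilon^2}\Big)\qquad\text{for }\ 2^{-K/200}\leq\alpha\leq 1,\quad K^{-1/3}\leq\varepsilon\leq\varepsilon_0.
\end{equation}
Here and below all implied constants are absolute. Table~\ref{tab1} lists some special cases. The factor $\Lambda$ is not monotone. As $\alpha$ decreases, it grows from a constant to the order of $\ln K$ and then falls back to a constant.

\begin{table}[ht]
\centering
\caption{The number of focal sets needed in the worst case, for $K^{-1/3}\leq\varepsilon\leq\varepsilon_0$.}\label{tab1}
\smallskip
\begin{tabular}{l|l}
degree $\alpha$ & $\ell^*(K,\alpha,\varepsilon)$\\ \hline
$1/K\leq\alpha\leq 1$ & $\Theta(K\ln(2/\alpha)/(\alpha\varepsilon^2))$\\
$2^{-\sqrt{K}}\leq\alpha\leq 1/K$ & $\Theta(K\ln K/(\alpha\varepsilon^2))$\\
$\alpha=2^{-K/200}$ & $\Theta(K/(\alpha\varepsilon^2))$\\
$0\leq\alpha<2^{-K/200}$ & $2^{\Theta(K)}$
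\end{tabular}
\end{table}

Reducing the number of focal sets is an old topic in the theory of evidence, where several heuristics have been designed for it (see, e.g.,~\cite{Bau97,Den01,Tes93}). Afifi~\cite{Afi26} recently bounded the regret caused by merging focal sets in a combinatorial problem. That reduction is adapted to one given instance, while~(\ref{appr}) must serve all instances. We are not aware of earlier bounds that determine how the required number of focal sets depends on $\alpha$.

The closest quantitative results belong to the theory of sparsification. Sums of norms~\cite{JLLS23} and of submodular functions~\cite{BCCHZ26,KK23,RY22} can be sparsified by importance sampling. In particular, Kenneth and Krauthgamer~\cite{KK23} keep $\tilde{O}(\mu K/\varepsilon^2)$ terms of a sum of submodular functions, where the \emph{spread} $\mu$ bounds the ratio between the nontrivial values of a term. The terms of~(\ref{hur}) correspond to set functions of spread at most $1/\alpha$, although these are not submodular when $\alpha<1$ and $|F|\geq 3$. So an upper bound of $K/(\alpha\varepsilon^2)$ times unspecified logarithms is what their work leads one to expect. Our contribution is the lower bound and the exact logarithmic factor. For graphs~\cite{BSS12} and, by a recent theorem of Reis and Rothvoss~\cite{RR26}, for sums of absolute values of linear forms, the logarithm caused by sampling can be removed altogether. The resulting size $O(K/\varepsilon^2)$ is optimal for cuts~\cite{AKW14}. By~(\ref{main}), the logarithm cannot be removed in general for the Hurwicz criterion.

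Our proofs borrow several ideas. The lower bound starts from a weighted variant of the degree bounds for dispersers and extractors of Radhakrishnan and Ta-Shma~\cite{RT00}. We multiply it by attaching code words to the focal sets, a device used for a space lower bound in~\cite{KK23}. The upper bound repeats a partial coloring step, as in~\cite{RR20,RR26}. Following Eldan and Singh~\cite{ES18}, we obtain the coloring by maximizing a random linear function. The main work is to encode the dual solution of this program by a short message. One of our two encodings is a form of Maurey's empirical method~\cite{Pis81}. The other merges the sampled sets, like a Bloom filter~\cite{Blo70}, and removes the resulting bias by a logarithmic series, as in the decompounding of Poisson sums~\cite{BG03}.

Section~\ref{secpre} restates~(\ref{appr}) in terms of events and of decisions. The lower bound is proved in Section~\ref{seclow} and the upper bound in Section~\ref{secup}. Section~\ref{secpos} treats fuzzy focal sets. Two probabilistic estimates are proved in the appendices.

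\section{Approximations of belief functions}
\label{secpre}

The \emph{belief} and the \emph{plausibility} of an event $A\subseteq[K]$ are ${\rm Bel}(A)=\sum_{F\subseteq A}m(F)$ and ${\rm Pl}(A)=\sum_{F\cap A\neq\emptyset}m(F)$ (see~\cite{Sha76}). For a nonempty set $F$ define
$$h^\alpha_F(A)=\begin{cases}0&\text{if }F\cap A=\emptyset,\\ 1&\text{if }F\subseteq A,\\ \alpha&\text{otherwise,}\end{cases}$$
and let
$$\nu^m_\alpha(A)=\sum_{F\in\mathcal{F}}m(F)h^\alpha_F(A)=\alpha\,{\rm Pl}(A)+(1-\alpha)\,{\rm Bel}(A).$$
The function $h_F^\alpha$ is nondecreasing in $A$ and depends only on $A\cap F$. Directly from the definition,
\begin{equation}
\label{dual}
\nu^m_{1-\alpha}(A)=1-\nu^m_\alpha([K]\setminus A).
\end{equation}
The number $\nu_\alpha^m(A)$ is the value of~(\ref{hur}) at the characteristic vector of $A$, and ${\rm H}^m_\alpha(\pmb{y})=\int_0^\infty\nu^m_\alpha(\{k:y_k>t\})\,dt$. Therefore~(\ref{appr}) is equivalent to
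\begin{equation}
\label{apprs}
|\nu^{m'}_\alpha(A)-\nu^m_\alpha(A)|\leq\varepsilon\,\nu^m_\alpha(A)\qquad\text{for all }A\subseteq[K].
\end{equation}

One might hope that preserving good decisions is easier than preserving the values of the criterion. This is not so, even for linear programs with two variables.

\begin{prop}
\label{pdec}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $m'$ is an $\varepsilon$-approximation of $m$ at $\alpha$, then in every instance of~(\ref{robf}) each optimal solution under $m'$ is $\frac{1+\varepsilon}{1-\varepsilon}$-approximate under $m$.
\item[(ii)] Let $\mathbb{X}=\{\pmb{x}\in\mathbb{R}^2_+:x_1+x_2=1\}$ and $f(\pmb{x},\pmb{c})=\pmb{c}^T\pmb{x}$. Suppose that for all $\pmb{c}_1,\dots,\pmb{c}_K\in\mathbb{R}^2_+$ some optimal solution under $m'$ is $(1+\varepsilon)$-approximate under $m$. Then $m'$ is an $\varepsilon$-approximation of $m$ at $\alpha$.
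\end{enumerate}
\end{prop}
\begin{proof}
Part (i) follows by applying~(\ref{appr}) to the given solution and to any competitor. For (ii), fix $\pmb{y}\in\mathbb{R}^K_+$ and $t\geq 0$, and take $\pmb{c}_k=(y_k,t)$. The objective under $m$ is then $x_1{\rm H}^m_\alpha(\pmb{y})+x_2t$, and likewise under $m'$. If $t>{\rm H}^{m'}_\alpha(\pmb{y})$, then $(1,0)$ is the only optimum under $m'$, so ${\rm H}^m_\alpha(\pmb{y})\leq(1+\varepsilon)t$. If $t<{\rm H}^{m'}_\alpha(\pmb{y})$, then $(0,1)$ is the only optimum, so $t\leq(1+\varepsilon){\rm H}^m_\alpha(\pmb{y})$. Letting $t$ tend to ${\rm H}^{m'}_\alpha(\pmb{y})$ gives~(\ref{appr}).
\end{proof}

The \emph{width} of a mass function is the largest size of an antichain of its focal sets, that is, of a subfamily in which no set contains another. It is at most the number of focal sets. We state the lower bound for the width, because this form is needed in Section~\ref{secpos}. We write $(t)_+=\max\{t,0\}$.

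\section{Lower bound on the number of focal sets}
\label{seclow}

We first show that the uniform mass function on the edges of a complete bipartite graph is hard to approximate, even when a small additive error is allowed. We then combine many copies of this graph on the same scenarios, in such a way that an approximation must treat each copy separately. The following estimate is the source of the logarithmic factor.

\begin{prop}
\label{pbin}
Let $p\in(0,1/4]$, $\delta\in(0,1]$, and let $d$ be an integer with $\delta^2pd\geq 1$. Let $Z$ be a convex combination of at most $d$ independent Bernoulli variables with mean $p$. Then
$$\E\big(Z-(1+\delta/2)p\big)_+\geq\frac{\delta p}{20}\,e^{-2\delta^2pd}.$$
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{appa}.
\end{proof}

Let $V_1$ and $V_2$ be disjoint sets with $n$ elements each, and let $V=V_1\cup V_2$. An \emph{edge} is a set $\{k,j\}$ with $k\in V_1$ and $j\in V_2$. The fraction of edges contained in $A\subseteq V$ is
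$$e(A)=|A\cap V_1|\,|A\cap V_2|/n^2.$$

\begin{prop}
\label{pbip}
Let $p\in(0,1/4]$, $0<\varepsilon\leq 1/40000$ and $n\geq 6\ln(1/p)/(p\varepsilon^2)$. Suppose that $\mu:2^V\rightarrow\mathbb{R}_+$ satisfies
\begin{equation}
\label{bip}
\Big|\sum_{G\subseteq A}\mu(G)-e(A)\Big|\leq\varepsilon\Big(e(A)+p^2+p\frac{|A|}{n}\Big)\qquad\text{for all }A\subseteq V.
\end{equation}
Then $\mu$ is positive on $\Omega(n\ln(1/p)/(p\varepsilon^2))$ edges.
\end{prop}
\begin{proof}
We begin by showing that almost all of $\mu$ lies on edges. The right-hand side of~(\ref{bip}) is at most $2\varepsilon$. Let $P(t)=\sum_G\mu(G)t^{|G|}$. Averaging~(\ref{bip}) over a set $A$ that contains each element independently with probability $t\in(0,1]$ gives $|P(t)-t^2|\leq 2\varepsilon$. Hence
$$\sum_G\mu(G)\Big(2^{-|G|}-\frac14\Big)^2=P(1/4)-\frac12P(1/2)+\frac1{16}P(1)\leq\frac{25}{8}\varepsilon.$$
The square is at least $1/64$ unless $|G|=2$, so the sets with $|G|\neq 2$ have total weight at most $200\varepsilon$. By~(\ref{bip}), the subsets of $V_1$ and of $V_2$ have total weight at most $4\varepsilon$. Since $P(1)\geq 1-2\varepsilon$, the edges have total weight at least $1-206\varepsilon$.

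For $k\in V_1$ and $j\in V_2$ write $t_{kj}=\mu(\{k,j\})$ and $t_k=\sum_jt_{kj}$. Inequality~(\ref{bip}) for $A=\{k:t_k>1/n\}\cup V_2$ gives $\sum_k(t_k-1/n)_+\leq 2\varepsilon$. Thus $\sum_k(1/n-t_k)_+\leq 208\varepsilon$. Call $k$ \emph{full} if $nt_k\geq 1-1000\varepsilon$. It follows that at least $3n/4$ elements of $V_1$ are full.

Set
$$\delta=40000\,\varepsilon,\qquad d=\Big\lceil\frac{1+\frac12\ln(1/p)}{\delta^2p}\Big\rceil.$$
Let $W$ be the set of full elements $k$ for which at most $d$ of the numbers $t_{kj}$ are positive. We claim that $|W|\leq n/4$. This will finish the proof, because $\mu$ is then positive on at least $nd/2$ edges.

Let $R\subseteq V_2$ contain each element independently with probability $p$. Define
$$S_k=n\sum_{j\in R}t_{kj},\qquad B=\{k\in W:S_k>(1+4\varepsilon)p\},$$
and put $v=|B|/n$, $r=|R|/n$ and $Y=(r-(1+\varepsilon)p)_+$. Inequality~(\ref{bip}) for $A=B\cup R$ yields
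$$\frac1n\sum_{k\in B}S_k\leq(1+\varepsilon)vr+\varepsilon(p^2+pv+pr)\leq(1+4\varepsilon)pv+2Y+\varepsilon p^2+\varepsilon pr.$$
By the Chernoff bound, $\Pr[Y>0]\leq e^{-\varepsilon^2pn/3}\leq p^2$. The Cauchy--Schwarz inequality then gives $\E Y\leq p\sqrt{\E(r-p)^2}\leq p\sqrt{p/n}\leq\varepsilon p^2$. We subtract $(1+4\varepsilon)pv$ from both sides and take expectations, obtaining
\begin{equation}
\label{up1}
\frac1n\sum_{k\in W}\E\big(S_k-(1+4\varepsilon)p\big)_+\leq 4\varepsilon p^2.
\end{equation}

For $k\in W$, the variable $Z_k=S_k/(nt_k)$ satisfies the assumptions of Proposition~\ref{pbin}, and $S_k\geq(1-1000\varepsilon)Z_k$. Moreover,
$$1-1000\varepsilon\geq\frac12,\qquad\frac{1+4\varepsilon}{1-1000\varepsilon}\leq 1+\frac\delta2,\qquad\delta^2pd\leq 2+\frac12\ln\frac1p.$$
Therefore
$$\E\big(S_k-(1+4\varepsilon)p\big)_+\geq\frac12\E\big(Z_k-(1+\delta/2)p\big)_+\geq\frac{\delta p^2}{40e^4}\geq 16\varepsilon p^2.$$
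Together with~(\ref{up1}), this gives $|W|\leq n/4$.
\end{proof}

We now construct the example. Its parameters are integers $q\geq 4$, $J\geq 1$ and $n\geq 1$. Put $b=2+\lfloor 8\ln J\rfloor$ and choose $J$ words in $\{0,1\}^b$ with pairwise Hamming distances at least $b/4$. They can be picked greedily, since by Hoeffding's inequality a ball of radius $b/4$ contains at most $2^be^{-b/8}\leq 2^b/J$ words.

The scenarios are the elements of $V=V_1\cup V_2$ and of $q$ further disjoint \emph{blocks}. Block $i$ consists of a \emph{marker} $o_i$ and of $2b$ scenarios $(i,t,a)$, where $t\in[b]$ and $a\in\{0,1\}$. Each chosen word $u$ defines in block $i$ the \emph{tag} $\tau=\{(i,t,u_t):t\in[b]\}$. There are $M=qJ$ tags, and two different tags share at most $3b/4$ scenarios. The mass function $m_{q,J,n}$ is uniform on the $Mn^2$ sets
$$\{o_i\}\cup\tau\cup\{k,j\},\qquad i\in[q],\quad\tau\text{ a tag in block }i,\quad k\in V_1,\quad j\in V_2.$$
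It is defined on $[K]$ for any $K\geq 2n+q(2b+1)$, the remaining scenarios being unused. For instance, if $J=1$, then each block has one tag with two elements, and every focal set has five elements.

The blocks keep the plausibility of a tag down to $1/q$. The distance between the words prevents an approximation from sharing focal sets between tags.

\begin{prop}
\label{ptag}
Let $\alpha\in[0,1]$ and $0<\varepsilon\leq 10^{-9}$. Assume that $\alpha q^2J\leq 17$ and $n\geq 6q\ln q/\varepsilon^2$. Then every $\varepsilon$-approximation of $m_{q,J,n}$ at $\alpha$ has width $\Omega(q^2Jn\ln q/\varepsilon^2)$.
\end{prop}
\begin{proof}
Write $m=m_{q,J,n}$, $p=1/q$ and $\beta=\min\{\alpha,1-\alpha\}$. Let $m'$ be an $\varepsilon$-approximation of $m$ at $\alpha$. Fix a tag $\tau$, and let $o$ be the marker of its block. Call a set $F\subseteq[K]$ \emph{private} to $\tau$ if
$$F\subseteq\{o\}\cup\tau\cup V\qquad\text{and}\qquad|F\cap\tau|>3b/4.$$
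As $b\geq 2$, the second condition implies $|F\cap\tau|\geq 2$. For $G\subseteq V$ define
$$\mu(G)=M\sum_{F\text{ private to }\tau,\ F\cap V=G}m'(F).$$
We will show that $\mu$ satisfies~(\ref{bip}) with $3400\varepsilon$ in place of $\varepsilon$.

Fix $A\subseteq V$ and put $X_0=A\cup\{o\}$ and $X_1=X_0\cup\tau$. Let $X_0\subseteq X\subseteq X_1$. A focal set of $m$ that meets $\tau$ contains $o$. So under $m$ we have
\begin{equation}
\label{plbel}
{\rm Pl}(X)={\rm Pl}(X_0)\leq p+\frac{|A|}{n},\qquad{\rm Bel}(X)=\begin{cases}e(A)/M&\text{if }X=X_1,\\0&\text{otherwise.}\end{cases}
\end{equation}
We claim that every such $X$ satisfies
\begin{equation}
\label{gam}
|\nu^{m'}_\beta(X)-\nu^m_\beta(X)|\leq\Gamma:=\frac{170\varepsilon}{M}\Big(e(A)+p^2+p\frac{|A|}{n}\Big).
\end{equation}
If $\alpha\leq 1/2$, this follows from~(\ref{apprs}),~(\ref{plbel}) and $\alpha M\leq 17p$. If $\alpha>1/2$, then~(\ref{dual}) and~(\ref{apprs}) bound the left-hand side by $\varepsilon$. In this case $q^2J\leq 34$, so $q\leq 5$ and $M=q^3Jp^2\leq 170p^2$. Thus $\varepsilon\leq\Gamma$, and~(\ref{gam}) holds again.

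Let $k$ be uniformly distributed in $\tau$. For a nonempty set $F\subseteq[K]$ put
$$\Delta_F=h^\beta_F(X_1)-h^\beta_F(X_0),\qquad\Delta'_F=\E_k h^\beta_F(X_1\setminus\{k\})-h^\beta_F(X_0).$$
Then
\begin{equation}
\label{perF}
0\leq\Delta_F-(1-\beta)\,\ind[F\text{ is private to }\tau\text{ and }F\cap V\subseteq A]\leq 4\Delta'_F.
\end{equation}
To check this, we use the monotonicity of $h_F^\beta$ and consider three cases.
\begin{itemize}
\item If $|F\cap\tau|\leq 3b/4$, then $k\notin F$ with probability at least $1/4$. For such $k$ we have $h_F^\beta(X_1\setminus\{k\})=h_F^\beta(X_1)$. Hence $\Delta'_F\geq\Delta_F/4\geq 0$.
\item If $|F\cap\tau|>3b/4$ and $F$ is not private, then $h_F^\beta(X_1\setminus\{k\})=h_F^\beta(X_1)=\beta$ for every $k$. Hence $\Delta'_F=\Delta_F\geq 0$.
\item If $F$ is private, then $h^\beta_F(X_1)=\beta+(1-\beta)\ind[F\cap V\subseteq A]$. So the middle expression in~(\ref{perF}) equals $\beta-h^\beta_F(X_0)$. It lies in $[0,\Delta'_F]$, because $h^\beta_F(X_0)\leq\beta\leq h^\beta_F(X_1\setminus\{k\})$ for every $k$.
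\end{itemize}
From~(\ref{plbel}) and~(\ref{gam}) we get
$$\sum_Fm'(F)\Delta'_F\leq 2\Gamma,\qquad\Big|\sum_Fm'(F)\Delta_F-(1-\beta)\frac{e(A)}{M}\Big|\leq 2\Gamma.$$
Summing~(\ref{perF}) with the weights $m'(F)$ now gives
$$\frac{1-\beta}{M}\Big|\sum_{G\subseteq A}\mu(G)-e(A)\Big|\leq 10\Gamma.$$
Since $1-\beta\geq 1/2$, this implies~(\ref{bip}) with $3400\varepsilon$ in place of $\varepsilon$.

By Proposition~\ref{pbip}, for each tag $\tau$ there are $\Omega(qn\ln q/\varepsilon^2)$ edges $G$ such that $m'$ has a focal set $F_{\tau,G}$ which is private to $\tau$ and satisfies $F_{\tau,G}\cap V=G$. Suppose that $F_{\tau,G}\subseteq F_{\tau',G'}$. Then $\tau\cap\tau'$ contains $F_{\tau,G}\cap\tau$, which has more than $3b/4$ elements, so $\tau=\tau'$. Also $G\subseteq G'$, so $G=G'$. Hence the sets $F_{\tau,G}$ are distinct and form an antichain. As there are $qJ$ tags, the antichain has the required size.
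\end{proof}

It remains to choose the parameters.

\begin{thm}
\label{thmlow}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $K^{-1/3}\leq\varepsilon\leq\varepsilon_0$ and $\alpha\in[0,1]$. Then there is a mass function $m$ on $[K]$ such that every $\varepsilon$-approximation of $m$ at $\alpha$ has width
\begin{enumerate}
\item[(i)] $\Omega(K\Lambda/(\alpha\varepsilon^2))$, if $\alpha\geq 2^{-K/200}$;
\item[(ii)] at least $2^{K/200}$, if $\alpha<2^{-K/200}$.
\end{enumerate}
If $\alpha\geq 16/\sqrt{K}$, then all focal sets of $m$ have five elements.
\end{thm}
\begin{proof}
Take $\varepsilon_0\leq 10^{-9}$. Since $K\geq\varepsilon_0^{-3}$, we may assume that $K$ exceeds any given absolute constant.

In case (i) let $m=m_{q,J,n}$, where
$$q_0=\min\Big\{\frac{4}{\sqrt\alpha},\ \frac{K}{48L},\ K^{1/4}\Big\},\qquad q=\lfloor q_0\rfloor,\qquad J=\Big\lceil\frac{1}{\alpha q^2}\Big\rceil,\qquad n=\lfloor K/4\rfloor.$$
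For large $K$ we have $L\leq(1+K/200)\ln 2\leq K/192$, and so $q\geq 4$. From $J\leq 2/\alpha$ we get $2b+1\leq 16L+5\leq 24L$. Hence $q(2b+1)\leq K/2$, and $K$ scenarios suffice for the construction. Next,
$$1\leq\alpha q^2J\leq 1+\alpha q^2\leq 17,\qquad\frac{6q\ln q}{\varepsilon^2}\leq\frac32K^{11/12}\ln K\leq n.$$
Proposition~\ref{ptag} thus gives the bound $\Omega(K\ln q/(\alpha\varepsilon^2))$. The logarithms of the three numbers in the definition of $q_0$ are at least $L/2$, $\frac14\ln(2+K/L)$ and $\frac18\ln(2+K/L)$, respectively. For the second number we use $2+48t\leq t^4$ for $t\geq 4$. Therefore $\ln q\geq\frac12\ln q_0\geq\Lambda/16$, which proves (i).

If $\alpha\geq 16/\sqrt{K}$, then $q_0=4/\sqrt\alpha$. So $J=1$, and the focal sets have $b+3=5$ elements.

In case (ii) use the values $q$, $J$, $n$ chosen above for the degree $2^{-K/200}$. The assumption $\alpha q^2J\leq 17$ still holds. Proposition~\ref{ptag} gives the width $\Omega(2^{K/200}K/\varepsilon^2)$, which exceeds $2^{K/200}$ for large $K$.
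\end{proof}

\section{Matching upper bound}
\label{secup}

In this section we show that no mass function is substantially harder to approximate than the one above. We fix $\alpha\in(0,1]$ and note that $L\geq\Lambda\geq\ln 2$.

Two tools are needed. The first concerns the Shannon entropy $\Ent$, taken with natural logarithms. If $N$ is a random nonnegative integer and $\kappa\in(0,1]$, then
\begin{equation}
\label{gibbs}
\Ent(N)\leq\E N\cdot\ln(1+1/\kappa)+\ln(1+\kappa)\leq\E N\cdot\ln(2/\kappa)+\kappa.
\end{equation}
The first inequality is Gibbs' inequality for the geometric distribution with mean $\kappa$. The second tool estimates a weighted sum over sets when only random unions of these sets are observed.

\begin{prop}
\label{pest}
Let $F\subseteq[K]$, let $T\geq 1$ be an integer, and let $h:2^{[K]}\rightarrow[0,1]$ satisfy $h(\emptyset)=0$ and $h(A)=h(A\cap F)$ for all $A$. There is a function $\Phi:(2^F)^T\rightarrow\mathbb{R}$ with the following property. Let $\lambda_A\geq 0$, $A\subseteq[K]$, be any numbers with $u:=\sum_{A\cap F\neq\emptyset}\lambda_A\leq 1/16$, and put $\varphi=\sum_A\lambda_Ah(A)$. Select each $A$ independently with probability $1-e^{-\lambda_A}$, and let $U$ be the union of the selected sets. If $U_1,\dots,U_T$ are independent copies of $U$, then
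$$\E\big|\Phi(U_1\cap F,\dots,U_T\cap F)-\varphi\big|\leq\frac{\sqrt\varphi+5u}{\sqrt T}.$$
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{appb}.
\end{proof}

The next proposition removes a constant fraction of the focal sets. It is convenient to allow positive weights $w_F$, $F\in\mathcal{F}$, that need not sum to one. We write $\nu^w_\beta(A)=\sum_{F\in\mathcal{F}}w_Fh^\beta_F(A)$.

\begin{prop}
\label{pstep}
There is an absolute constant $C_0$ such that the following holds. If $\eta\in(0,1]$ and $\ell=|\mathcal{F}|\geq C_0K\Lambda/(\alpha\eta^2)$, then there is a vector $\pmb{\chi}\in[-1,1]^{\mathcal{F}}$, with at least $\ell/48$ entries equal to $-1$, such that
\begin{equation}
\label{step}
\Big|\sum_{F\in\mathcal{F}}\chi_Fw_Fh^\beta_F(A)\Big|\leq\eta\,\nu^w_\beta(A)\qquad\text{for all }A\subseteq[K],\ \beta\in\{\alpha,1\}.
\end{equation}
\end{prop}
\begin{proof}
We maximize a linear function with random signs subject to~(\ref{step}). If few entries of the optimum were equal to $\pm1$, then the dual solution would reveal most of the signs. We show that it does not carry enough information to do so.

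\medskip\noindent\emph{Step 1: freezing heavy sets.} Take $C_0\geq 3$. Then $\ell\geq 2K$, and $D=\lfloor\ell/(2K)\rfloor\geq\ell/(4K)$. For $k=1,\dots,K$ in turn, let $\mathcal{P}_k$ consist of the $D$ heaviest sets that contain $k$ and are not in $\mathcal{P}_1\cup\dots\cup\mathcal{P}_{k-1}$. If fewer than $D$ such sets exist, take all of them. We fix $\chi_F=0$ on every $\mathcal{P}_k$. The remaining sets are \emph{active}. They form a family $\mathcal{A}$ of size $\ell_0\geq\ell/2$.

The \emph{scale} of $F\in\mathcal{A}$ is the integer power of two $s_F$ with $w_F\leq s_F<2w_F$. Let $\mathcal{S}=\{s_F:F\in\mathcal{A}\}$. Let $s_k$ be the largest scale of an active set containing $k$, with $s_k=0$ if there is none. By the choice of $\mathcal{P}_k$,
\begin{equation}
\label{frozen}
s_k>0\quad\Longrightarrow\quad|\mathcal{P}_k|=D\ \text{ and }\ w_G>s_k/2\ \text{ for all }G\in\mathcal{P}_k.
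\end{equation}
For $s\in\mathcal{S}$ put $I_s=\{k:s_k\geq s\}$. An active set of scale $s$ is contained in $I_s$. For $k\in I_s$ let $j(k,s)=\log_2(s_k/s)$, which is a nonnegative integer.

\medskip\noindent\emph{Step 2: the dual solution.} List the pairs $(\pm1,\alpha)$ and $(\pm1,1)$ as $(\theta_i,\beta_i)$, $i\in[4]$. For $\pmb{\sigma}\in\{-1,1\}^{\mathcal{A}}$ consider the linear program
\begin{equation}
\label{lp}
\begin{array}{lll}
\max&\displaystyle\sum_{F\in\mathcal{A}}\sigma_F\chi_F\\
&\displaystyle\theta_i\sum_{F\in\mathcal{A}}\chi_Fw_Fh^{\beta_i}_F(A)\leq\eta\,\nu^w_{\beta_i}(A)&i\in[4],\ A\subseteq[K]\\
&-1\leq\chi_F\leq 1&F\in\mathcal{A}.
\end{array}
\end{equation}
It is feasible, and its value is at most $\ell_0$. For each $\pmb{\sigma}$ fix an optimal solution $\pmb{\chi}(\pmb{\sigma})$ and optimal dual multipliers $\lambda^i_A\geq 0$ of the first group of constraints. For all $F\in\mathcal{F}$ define
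$$\varphi^i_F=\sum_A\lambda^i_Ah^{\beta_i}_F(A),\qquad\varphi_F=\sum_{i\in[4]}\varphi^i_F,\qquad g_F=w_F\sum_{i\in[4]}\theta_i\varphi^i_F.$$
By duality, the value of~(\ref{lp}) equals $\eta\sum_{F\in\mathcal{F}}w_F\varphi_F+\sum_{F\in\mathcal{A}}|\sigma_F-g_F|$. This and complementary slackness give
\begin{equation}
\label{cs}
\sum_{F\in\mathcal{F}}w_F\varphi_F\leq\frac{\ell_0}{\eta},\qquad\text{and}\qquad g_F=\sigma_F\ \text{ for each active }F\text{ with }|\chi_F(\pmb{\sigma})|<1.
\end{equation}
Call an active set \emph{typical} for $\pmb{\sigma}$ if $w_F\varphi_F\leq 12/\eta$. By~(\ref{cs}), at most $\ell_0/12$ active sets are not typical.

Since $h_F^{\beta_i}(A)\geq\alpha$ whenever $A$ meets $F$, we have
\begin{equation}
\label{touch}
\sum_{i\in[4]}\sum_{A\cap F\neq\emptyset}\lambda^i_A\leq\varphi_F/\alpha.
\end{equation}
Let $a_k=\sum_i\sum_{A\ni k}\lambda^i_A$. Then $a_k\leq\varphi_G/\alpha$ for every $G\in\mathcal{P}_k$. The families $\mathcal{P}_k$ are disjoint, so~(\ref{frozen}) and~(\ref{cs}) imply
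$$\sum_ks_ka_k\leq\frac{2}{D\alpha}\sum_k\sum_{G\in\mathcal{P}_k}w_G\varphi_G\leq\frac{8K}{\alpha\eta}.$$
As $\sum_{j\geq 0}(j+1)2^{-j}=4$, it follows that for every $\pmb{\sigma}$
\begin{equation}
\label{load}
\sum_{s\in\mathcal{S}}\sum_{k\in I_s}\big(j(k,s)+1\big)\,s\,a_k\leq\frac{32K}{\alpha\eta}.
\end{equation}

From now on $\pmb{\sigma}$ is uniformly distributed. In each of the next two steps we construct a random message $\pmb{Z}$, generated from $\pmb{\sigma}$, and estimates $\hat g_F$, $F\in\mathcal{A}$, that are functions of $\pmb{Z}$ alone. They will satisfy
\begin{equation}
\label{dec}
\Pr\big[\,|\hat g_F-g_F|\geq 1\ \big|\ \pmb{\sigma}\,\big]\leq\frac1{12}\qquad\text{whenever }F\text{ is typical for }\pmb{\sigma}.
\end{equation}

\medskip\noindent\emph{Step 3: a message of entropy $O(K\ln(2+K/L)/(\alpha\eta^2))$.} Let $\gamma=144/\eta$. The message consists of counts $N^i_{s,G}$, for $i\in[4]$, $s\in\mathcal{S}$ and nonempty $G\subseteq I_s$. Given $\pmb{\sigma}$, they are independent Poisson variables with means $\gamma s\sum_{A:A\cap I_s=G}\lambda^i_A$. For an active set $F$ of scale $s$ put
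$$\hat g_F=\frac{w_F}{\gamma s}\sum_{i\in[4]}\theta_i\sum_GN^i_{s,G}\,h^{\beta_i}_F(G).$$
Because $F\subseteq I_s$, the conditional mean of $\hat g_F$ is $g_F$. Its conditional variance is at most $w_F^2\varphi_F/(\gamma s)\leq w_F\varphi_F/\gamma$. For typical $F$ this is at most $1/12$, and Chebyshev's inequality gives~(\ref{dec}).

Let $\rho=\min\{1,L/K\}$. We apply~(\ref{gibbs}) to $N^i_{s,G}$ with $\kappa_{s,G}=\prod_{k\in G}\rho\,2^{-j(k,s)}$. These numbers satisfy
$$\ln\frac{2}{\kappa_{s,G}}\leq\ln\frac2\rho\cdot\sum_{k\in G}\big(j(k,s)+1\big),\qquad\sum_{s,G}\kappa_{s,G}\leq 2\sum_G\rho^{|G|}\leq 2e^{\rho K}\leq\frac4\alpha.$$
For $k\in I_s$, the conditional mean of $\sum_i\sum_{G\ni k}N^i_{s,G}$ is $\gamma sa_k$. Subadditivity of entropy and~(\ref{load}) therefore give
$$\Ent(\pmb{Z})\leq\frac{32\gamma K}{\alpha\eta}\ln\frac2\rho+\frac{16}{\alpha}=O\Big(\frac{K}{\alpha\eta^2}\ln\Big(2+\frac KL\Big)\Big).$$

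\medskip\noindent\emph{Step 4: a message of entropy $O(KL/(\alpha\eta^2))$.} This time let
$$\gamma=\frac{\alpha^2\eta}{384},\qquad T=\Big\lceil\Big(\frac{20000}{\alpha\eta}\Big)^2\Big\rceil.$$
For every $i\in[4]$ and $s\in\mathcal{S}$, draw $T$ independent unions $U^i_{s,1},\dots,U^i_{s,T}$ as in Proposition~\ref{pest}, using the numbers $\gamma s\lambda^i_A$. The message consists of the bits $\ind[k\in U^i_{s,t}]$ for all $i$, $s$, $t$ and $k\in I_s$.

For an active set $F$ of scale $s$, the message determines all the sets $U^i_{s,t}\cap F$. Let $\Phi^i_F$ be the estimate of $\gamma s\varphi^i_F$ that Proposition~\ref{pest} computes from them for $h=h_F^{\beta_i}$. Put $\hat g_F=\frac{w_F}{\gamma s}\sum_i\theta_i\Phi^i_F$. If $F$ is typical, then $\gamma s\varphi_F\leq 24\gamma/\eta=\alpha^2/16$. By~(\ref{touch}), the parameter $u$ in Proposition~\ref{pest} is then at most $\alpha/16$. Hence
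$$\E\big[\,|\hat g_F-g_F|\ \big|\ \pmb{\sigma}\,\big]\leq\frac4\gamma\cdot\frac{\alpha/4+5\alpha/16}{\sqrt T}\leq\frac{1536}{\alpha\eta\sqrt T}\leq\frac1{12},$$
and Markov's inequality gives~(\ref{dec}).

The bit $\ind[k\in U^i_{s,t}]$ has conditional mean at most $\gamma s\sum_{A\ni k}\lambda^i_A$. We apply~(\ref{gibbs}) to it with $\kappa=\alpha2^{-j(k,s)}$, for which $\ln(2/\kappa)\leq(j(k,s)+1)L$. For fixed $t$, these values of $\kappa$ sum to at most $8\alpha K$. Using~(\ref{load}), we obtain
$$\Ent(\pmb{Z})\leq T\Big(\frac{32\gamma KL}{\alpha\eta}+8\alpha K\Big)=T\alpha K\Big(\frac L{12}+8\Big)=O\Big(\frac{KL}{\alpha\eta^2}\Big).$$

\medskip\noindent\emph{Step 5: conclusion.} One of the two messages satisfies $\Ent(\pmb{Z})\leq C_1K\Lambda/(\alpha\eta^2)$ for an absolute constant $C_1$. Suppose that for every $\pmb{\sigma}$ fewer than $\ell_0/12$ entries of $\pmb{\chi}(\pmb{\sigma})$ are equal to $\pm1$. Guess $\sigma_F$ to be the sign of $\hat g_F$. By~(\ref{cs}), the guess can be wrong only if $|\chi_F(\pmb{\sigma})|=1$, or $F$ is not typical, or $F$ is typical and $|\hat g_F-g_F|\geq 1$. So the probability of a wrong guess, averaged over $F\in\mathcal{A}$, is at most $3/12=1/4$. Fano's inequality and the concavity of the binary entropy function give
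$$\Ent(\pmb{\sigma}\mid\pmb{Z})\leq\sum_{F\in\mathcal{A}}\Ent(\sigma_F\mid\pmb{Z})\leq\ell_0\Big(\frac14\ln 4+\frac34\ln\frac43\Big)\leq\ell_0\Big(\ln 2-\frac18\Big).$$
Thus $\Ent(\pmb{Z})\geq\Ent(\pmb{\sigma})-\Ent(\pmb{\sigma}\mid\pmb{Z})\geq\ell_0/8\geq\ell/16$. This is a contradiction if $C_0>16C_1$.

Hence some feasible solution $\pmb{\chi}$ of~(\ref{lp}) has at least $\ell_0/12\geq\ell/24$ entries equal to $\pm1$. Both $\pmb{\chi}$ and $-\pmb{\chi}$ satisfy~(\ref{step}), and one of them has at least $\ell/48$ entries equal to $-1$.
\end{proof}

\begin{thm}
\label{thmup}
Let $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. For every mass function $m$ on $[K]$ there is a mass function $m'$ with $O(K\Lambda/(\alpha\varepsilon^2))$ focal sets, all of them focal sets of $m$, which is an $\varepsilon$-approximation of $m$ at every degree $\beta\in[\alpha,1]$.
\end{thm}
\begin{proof}
Let $N=C_0K\Lambda/\alpha$ and start from $w_F=m(F)$. While the number $\ell$ of positive weights exceeds $(800/\varepsilon)^2N$, apply Proposition~\ref{pstep} with $\eta=\sqrt{N/\ell}$, replace each $w_F$ by $(1+\chi_F)w_F$, and delete the sets of weight zero. Each round multiplies $\ell$ by at most $47/48$. So the successive values of $\eta$ grow by a factor of at least $\sqrt{48/47}$, and the last one is below $\varepsilon/800$. Their sum is at most $96\varepsilon/800\leq\varepsilon/8$. By~(\ref{step}), the final weights satisfy
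$$(1-\varepsilon/8)\,\nu^m_\beta(A)\leq\nu^w_\beta(A)\leq e^{\varepsilon/8}\,\nu^m_\beta(A)\qquad\text{for all }A\subseteq[K],\ \beta\in\{\alpha,1\}.$$
These inequalities extend to all $\beta\in[\alpha,1]$, because their terms are affine in $\beta$. For $A=[K]$ they show that the total weight lies in $[1-\varepsilon/8,e^{\varepsilon/8}]$. Let $m'$ be obtained by dividing the weights by their total. Then $\nu_\beta^{m'}$ lies between $(1-\varepsilon/8)^2\nu^m_\beta$ and $(1-\varepsilon/8)^{-2}\nu^m_\beta$, which implies~(\ref{apprs}) at $\beta$.
\end{proof}

Theorems~\ref{thmlow} and~\ref{thmup} prove~(\ref{main}). The last row of Table~\ref{tab1} follows from Theorem~\ref{thmlow}(ii) and the trivial bound $2^K$. We can also say exactly when the assumption made in~\cite{GGKZ23} costs only a small relative error.

\begin{cor}
\label{corpoly}
Fix $\varepsilon\in(0,\varepsilon_0]$ and let $\alpha=\alpha(K)\in(0,1]$. Then $\ell^*(K,\alpha,\varepsilon)$ is bounded by a polynomial in $K$ if and only if $1/\alpha$ is.
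\end{cor}
\begin{proof}
We have $\ln 2\leq\Lambda\leq\ln(2+2K)$. So Theorem~\ref{thmup} gives one implication. For large $K$, Theorem~\ref{thmlow} gives $\ell^*(K,\alpha,\varepsilon)=\Omega(\min\{1/\alpha,2^{K/200}\})$, which yields the other.
\end{proof}

Suppose that the focal sets of $m$ have at most $z$ elements. The mixed integer program of~\cite[Section~5]{GGKZ23}, written for the mass function $m'$ of Theorem~\ref{thmup}, has $O(zK\Lambda/(\alpha\varepsilon^2))$ binary variables besides those that describe $\mathbb{X}$. By Proposition~\ref{pdec}, its optimal solutions are $\frac{1+\varepsilon}{1-\varepsilon}$-approximate under $m$. The same $m'$ works for all $\mathbb{X}$, $f$ and $\pmb{c}_1,\dots,\pmb{c}_K$.

\section{Extension to fuzzy focal sets}
\label{secpos}

In the possibilistic model of~\cite[Section~7]{GGKZ23}, masses $m_1,\dots,m_\ell$ summing to one are assigned to \emph{fuzzy focal sets}. These are given by membership functions $\pi_1,\dots,\pi_\ell:[K]\rightarrow[0,1]$, each attaining the value~1. The belief function is
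$${\rm Bel}(A)=\sum_{i\in[\ell]}m_i\Big(1-\max_{k\notin A}\pi_i(k)\Big),$$
where the maximum over the empty set is zero. It is shown there that ${\rm Bel}$ is induced by an ordinary mass function whose focal sets are the level sets $\{k:\pi_i(k)\geq t\}$, $i\in[\ell]$, $t\in(0,1]$. The Hurwicz criterion of the fuzzy model is the criterion~(\ref{hur}) of this mass function.

One fuzzy focal set can thus stand for up to $K$ ordinary ones. One could expect it to save a factor of order $K$ in~(\ref{main}), but in the worst case it saves at most a constant factor.

\begin{cor}
\label{corfuz}
Let $2^{-K/200}\leq\alpha\leq 1$ and $K^{-1/3}\leq\varepsilon\leq\varepsilon_0$. The least number of fuzzy focal sets that suffices for an $\varepsilon$-approximation at $\alpha$ of every belief function on $[K]$ is $\Theta(K\Lambda/(\alpha\varepsilon^2))$.
\end{cor}
\begin{proof}
An ordinary focal set is a special fuzzy one, so the upper bound follows from Theorem~\ref{thmup}. The level sets of one membership function are nested. Hence $\ell$ fuzzy focal sets induce a mass function of width at most $\ell$, and the lower bound follows from Theorem~\ref{thmlow}.
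\end{proof}

\section{Conclusions}

We have determined, up to a constant factor, how many focal sets are needed to preserve the generalized Hurwicz criterion for all nonnegative costs, in the range $\alpha\geq 2^{-K/200}$ and $K^{-1/3}\leq\varepsilon\leq\varepsilon_0$. For a fixed positive degree $\alpha$ and a fixed accuracy, a number linear in $K$ is enough. As the decision maker becomes more optimistic, the number grows like $\Lambda/\alpha$. Neither new focal sets nor fuzzy ones change this order.

Some questions remain open. The proof of Theorem~\ref{thmup} uses linear programs with exponentially many constraints, and we do not know whether an approximation of optimal size can be found in time polynomial in $K$, $\ell$ and $1/\varepsilon$. Our constants are large, and $\varepsilon_0$ is very small, so the bounds give the order of growth and are not meant as practical estimates. Finally, the lower bound applies to reductions that are made before the costs are known. It would be interesting to find corresponding bounds for reductions tailored to a given set $\mathbb{X}$ and given scenarios.

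\begin{thebibliography}{99}

\bibitem{Afi26}
S.~Afifi.
\newblock Decision-aware approximation of belief functions for evidential combinatorial optimization.
\newblock arXiv:2608.10650, 2026.

\bibitem{AKW14}
A.~Andoni, R.~Krauthgamer, and D.~P. Woodruff.
\newblock The sketching complexity of graph cuts.
\newblock arXiv:1403.7058, 2014.

\bibitem{BCCHZ26}
Z.~Bao, D.~Cai, X.~Chen, Y.~He, and C.~Zhang.
\newblock Nearly optimal submodular sparsification, with and without cardinality constraints.
\newblock arXiv:2606.20777, 2026.

\bibitem{BSS12}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
\newblock Twice-{R}amanujan sparsifiers.
\newblock {\em SIAM Journal on Computing}, 41:1704--1721, 2012.

\bibitem{Bau97}
M.~Bauer.
\newblock Approximation algorithms and decision making in the {D}empster-{S}hafer theory of evidence: an empirical study.
\newblock {\em International Journal of Approximate Reasoning}, 17:217--237, 1997.

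\bibitem{Blo70}
B.~H. Bloom.
\newblock Space/time trade-offs in hash coding with allowable errors.
\newblock {\em Communications of the ACM}, 13:422--426, 1970.

\bibitem{BG03}
B.~Buchmann and R.~Gr\"ubel.
\newblock Decompounding: an estimation problem for {P}oisson random sums.
\newblock {\em The Annals of Statistics}, 31:1054--1074, 2003.

\bibitem{Den01}
T.~Denoeux.
\newblock Inner and outer approximation of belief structures using a hierarchical clustering approach.
\newblock {\em International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems}, 9:437--460, 2001.

\bibitem{Den19}
T.~Denoeux.
\newblock Decision-making with belief functions: A review.
\newblock {\em International Journal of Approximate Reasoning}, 109:87--110, 2019.

\bibitem{ES18}
R.~Eldan and M.~Singh.
\newblock Efficient algorithms for discrepancy minimization in convex sets.
\newblock {\em Random Structures \& Algorithms}, 53:289--307, 2018.

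\bibitem{GGKZ23}
M.~Goerigk, R.~Guillaume, A.~Kasperski, and P.~Zieli\'nski.
\newblock Robust optimization with belief functions.
\newblock arXiv:2303.05067, 2023.

\bibitem{JLLS23}
A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford.
\newblock Sparsifying sums of norms.
\newblock arXiv:2305.09049, 2023.

\bibitem{KK23}
Y.~Kenneth and R.~Krauthgamer.
\newblock Cut sparsification and succinct representation of submodular hypergraphs.
\newblock arXiv:2307.09110, 2023.

\bibitem{Pis81}
G.~Pisier.
\newblock Remarques sur un r\'esultat non publi\'e de {B}.~{M}aurey.
\newblock In {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}. \'Ecole Polytechnique, 1981.

\bibitem{RT00}
J.~Radhakrishnan and A.~Ta-Shma.
\newblock Bounds for dispersers, extractors, and depth-two superconcentrators.
\newblock {\em SIAM Journal on Discrete Mathematics}, 13:2--24, 2000.

\bibitem{RY22}
A.~Rafiey and Y.~Yoshida.
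\newblock Sparsification of decomposable submodular functions.
\newblock arXiv:2201.07289, 2022.

\bibitem{RR20}
V.~Reis and T.~Rothvoss.
\newblock Linear size sparsifier and the geometry of the operator norm ball.
\newblock In {\em Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2020.

\bibitem{RR26}
V.~Reis and T.~Rothvoss.
\newblock Linear-size $\ell_1$ sparsifiers.
\newblock arXiv:2606.28147, 2026.

\bibitem{Sha76}
G.~Shafer.
\newblock {\em A Mathematical Theory of Evidence}.
\newblock Princeton University Press, 1976.

\bibitem{Tes93}
B.~Tessem.
\newblock Approximations for efficient computation in the theory of evidence.
\newblock {\em Artificial Intelligence}, 61:315--329, 1993.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{pbin}}\label{appa}
\begin{proof}
After adding variables with coefficient zero, we may assume that there are exactly $d$ of them. The function $t\mapsto(t-(1+\delta/2)p)_+$ is convex. Averaging over all permutations of the coefficients thus shows that the expectation is smallest when $Z$ is the arithmetic mean of the variables. We consider this case and write $\psi=(Z-(1+\delta/2)p)_+$.

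Let $\E_t$ denote the expectation when the variables have mean $t$, and put $p'=(1+\delta)p$. Let $Q$ be the density of their joint distribution for the mean $p'$ with respect to that for the mean $p$. By Jensen's inequality,
$$\E_p[\psi Q]=\E_{p'}\psi\geq\delta p/2.$$
A direct computation gives
$$\E_pQ^2=\Big(1+\frac{\delta^2p}{1-p}\Big)^d\leq e^{2\delta^2pd}.$$
The function $Q^2/\E_pQ^2$ is the density of the product distribution with mean
$$p''=\frac{(1+\delta)^2p}{1+\delta^2p/(1-p)}\leq(1+3\delta)p\leq 4p.$$
Using $\delta^2pd\geq 1$, we get
$$\E_{p''}\psi\leq\E_{p''}|Z-p''|+3\delta p\leq 2\sqrt{p/d}+3\delta p\leq 5\delta p.$$
The Cauchy--Schwarz inequality now yields
$$(\delta p/2)^2\leq\E_p\psi\cdot\E_p[\psi Q^2]\leq\E_p\psi\cdot 5\delta p\,e^{2\delta^2pd},$$
which is the required bound.
\end{proof}

\section{Proof of Proposition~\ref{pest}}\label{appb}
\begin{proof}
The functions $A\mapsto\ind[A\cap G=\emptyset]$, $G\subseteq F$, are the multilinear monomials in the variables $\ind[k\notin A]$, $k\in F$. So there are real coefficients $r_G$ such that
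$$h(A)=\sum_{G\subseteq F}r_G\,\ind[A\cap G=\emptyset],\qquad\sum_{G\subseteq F}r_G=h(\emptyset)=0.$$
Put $g(G)=\sum_{A\cap G\neq\emptyset}\lambda_A$. Then $\varphi=-\sum_Gr_G\,g(G)$ and $\Pr[U\cap G=\emptyset]=e^{-g(G)}$. For $j\geq 1$ and independent copies $U_1,\dots,U_j$ of $U$ define
\begin{equation}
\label{dj}
D_j=\sum_{S\subseteq[j]}(-1)^{j-|S|}\,h\Big(\bigcup_{t\in S}U_t\Big)=\sum_{G\subseteq F}r_G\prod_{t\in[j]}\big(\ind[U_t\cap G=\emptyset]-1\big).
\end{equation}
By independence, $\E D_j=\sum_Gr_G(e^{-g(G)}-1)^j$. The power series of the logarithm gives
\begin{equation}
\label{series}
\sum_{j\geq 1}\frac{(-1)^{j+1}}{j}\E D_j=\sum_Gr_G\ln e^{-g(G)}=\varphi.
\end{equation}

The first expression in~(\ref{dj}) shows that $|D_j|\leq 2^{j-1}$. The second shows that $D_j=0$ unless every $U_t$ meets $F$, an event of probability at most $u^j$. Hence
\begin{equation}
\label{mom}
|\E D_j|\leq 2^{j-1}u^j,\qquad\E D_j^2\leq 4^{j-1}u^j.
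\end{equation}
For $j=1$ we need a sharper bound. If no selected set meets $F$, then $h(U)=0$. If exactly one selected set $A$ meets $F$, then $h(U)=h(A)$. The probability that two or more selected sets meet $F$ is at most $u^2/2$. Thus
\begin{equation}
\label{mom1}
\E D_1^2\leq\E h(U)\leq\varphi+u^2/2.
\end{equation}

For each $j\in[T]$, form $\lfloor T/j\rfloor\geq T/(2j)$ disjoint groups of $j$ sets among $U_1,\dots,U_T$. Let $\bar D_j$ be the average of the values~(\ref{dj}) over these groups. Define
$$\Phi=\sum_{j=1}^T\frac{(-1)^{j+1}}{j}\bar D_j.$$
This is a function of the sets $U_t\cap F$, and its definition does not involve the numbers $\lambda_A$. We bound each $\E|\bar D_j-\E D_j|$ by the standard deviation of $\bar D_j$. From~(\ref{series})--(\ref{mom1}) we obtain
$$\E|\Phi-\varphi|\leq\sqrt{\frac{\varphi+u^2/2}{T}}+\sum_{j=2}^T\frac1j\sqrt{\frac{2j}{T}}\,2^{j-1}u^{j/2}+\sum_{j>T}\frac{2^{j-1}u^j}{j}.$$
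Since $u\leq 1/16$, the three terms are at most $(\sqrt\varphi+u/\sqrt2)/\sqrt T$, $4u/\sqrt T$ and $u/(7T)$, respectively. Their sum is at most $(\sqrt\varphi+5u)/\sqrt T$.
\end{proof}

\end{document}
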